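\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{When Does SGD Shadow Adam-family Methods\\ with Decoupled Weight Decay?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Xiao and Toh showed that their Adam-family methods with decoupled weight decay follow the same differential inclusion as SGD with certain stepsizes $\gamma_k$. They proposed this as the reason why these methods generalize well. We study whether the two kinds of methods actually produce the same models. Suppose that the stochastic gradients are bounded and Lipschitz in mean, that their noise excites the directions in which the objective is not strongly convex, and that the $\gamma_k$ are small and slowly varying. For every preconditioner in the stable range, we construct a run of the method and a run of SGD that stay together for the whole training, except with probability $O((\sum_k\gamma_k^2)^{1/2})$. The constant is dimension-free, the horizon may be infinite, and the bound is attained up to a constant. A version for ReLU networks trained on $N$ samples, under an anti-concentration condition and with injected noise, covers $o(\min\{\gamma^{-2},N^2/\log^2N\})$ steps. For smooth losses with injected noise and a long second-moment memory, the horizon grows to $o(\gamma^{-3})$ steps, past the time scale of the implicit regularization of SGD. For general nonsmooth losses the proposed explanation fails. We give a piecewise linear problem on which, from an open set of initial points and for all sufficiently small, slowly vanishing stepsizes, SGD converges to a global minimizer with high probability, while their method AdamD always converges to a spurious local minimizer.
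\end{abstract}

\section{Introduction}

We consider the regularized stochastic optimization problem
\begin{equation}\label{UOP}\tag{UOP}
\min_{x\in\Rn}\quad g(x):=f(x)+\frac{\sigma}{2}\norm{x}^2 ,
\end{equation}
where $\sigma>0$ is the weight decay parameter and $f$ may be nonconvex and nonsmooth. The function $f$ is accessed through stochastic (sub)gradients $G(x,z)$, where the sample $z$ has law $P$. Motivated by Adam \cite{KB} and AdamW \cite{LH}, Ding, Xiao and Toh \cite{DXT} introduced the following framework of Adam-family methods with decoupled weight decay:
\begin{equation}\label{AF}\tag{AFMDW}
\left\{\begin{aligned}
m_{k+1}&=(1-\theta_k)m_k+\theta_k\,G(x_k,z_{k+1}),\\
x_{k+1}&=x_k-\eta_k H_k\odot(m_{k+1}+\sigma x_k).
\end{aligned}\right.
\end{equation}
The samples $z_k$ are independent, and the preconditioner $H_k\in\Rn$ may be any measurable function of $z_1,\dots,z_{k+1}$. Adam's preconditioner gives the method AdamD. Unlike in AdamW, the decay term is preconditioned.

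The main observation of \cite{DXT} concerns the rescaled momentum $y_k:=-m_k/\sigma$. When $\theta_k\to0$, the difference $x_k-y_k$ vanishes, and $\{y_k\}$ is a perturbed solution of the same differential inclusion as
\begin{equation}\label{SGD}\tag{SGD}
\tilde x_{k+1}=\tilde x_k-\gamma_k\big(G(\tilde x_k,\tilde z_{k+1})+\sigma\tilde x_k\big),\qquad \gamma_k:=\theta_k/\sigma,\qquad \tilde x_0:=y_0 .
\end{equation}
This yields convergence to stationary points. It is also offered in \cite{DXT} as the explanation for the good generalization of these methods.

\paragraph{Existing works on comparing optimizers}
The differential inclusion approach \cite{BHS,DDKL,BP} compares an algorithm with its continuous limit over windows of $O(1/\gamma)$ steps. Diffusion approximations \cite{LTE} refine the comparison on the same windows. The implicit regularization of SGD acts much later, after about $\gamma^{-2}$ steps \cite{BGVV,LWA}. On that scale, near a manifold of minimizers, Adam and SGD have different limits \cite{LWL,ZWLL}. AdamW has its own bias towards an $\ell_\infty$ constraint \cite{XL}.

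The closest positive results that we know concern momentum without preconditioning. Yuan, Ying and Sayed \cite{YYS} proved that it is equivalent to SGD on strongly convex problems. Wang et al.\ \cite{WMWLL} proved that the two have the same weak limits over $O(1/\gamma)$ steps, and over $O(\gamma^{-2})$ steps near a manifold of minimizers. For an adaptive variant, An and Huo \cite{AH} obtained a central limit theorem for the averaged iterate whose limit does not depend on the preconditioner.

\paragraph{Challenges from nonconvexity and nonsmoothness}
Generalization depends on which stationary point is found, and a common differential inclusion does not determine that point. If we give both methods the same samples, Gronwall's inequality controls their distance for only $O(\gamma^{-1}\log\gamma^{-1})$ steps, and a saddle point can separate them. The usual total variation estimates are unavailable, since minibatch noise is discrete and the two laws may be mutually singular. In the nonsmooth case, the inclusion may even have several solutions. This leaves the question behind \cite{DXT} open:
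\begin{quote}
Do the methods in \eqref{AF} return the same models as SGD, with the same probabilities, and for how long a training run is this true?
\end{quote}

\paragraph{Contributions}
All our positive results assume small, slowly varying $\gamma_k$, a preconditioner in the stable range, and $m_0\approx-\sigma x_0$. They hold until the iterates leave a region on which the assumptions on $G$ are imposed.
\begin{itemize}
\item \textbf{Shadowing for arbitrary preconditioners.}
Suppose that $G$ is bounded and Lipschitz in mean up to a roughness $\delta$, and that the noise excites the directions without strong convexity. Then SGD shadows \eqref{AF} for $K\le\infty$ steps, except with probability $C(\sum_{k<K}(\gamma_k+\delta)^2)^{1/2}$ (Theorem \ref{thm:main}). The constant does not depend on the dimension. When $\delta=0$, the same expression bounds the total variation distance between the laws of the two limit points (Corollary \ref{cor:transfer}). ReLU networks with anti-concentrated pre-activations and injected noise have $\delta=O(\log N/N)$ on $N$ samples (Proposition \ref{prop:relu}).

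\item \textbf{Shadowing on the time scale of implicit regularization.}
For smooth losses with injected noise and a slowly varying preconditioner, the bound improves (Theorem \ref{thm:slow}). If AdamD averages its second moments at a rate $\beta=O(\gamma)$, then SGD shadows it for $o(\gamma^{-3})$ steps. No structure of the landscape is assumed beyond smoothness.

\item \textbf{Sharpness.}
For AdamD with any fixed $\beta$, the failure probability in Theorem \ref{thm:main} is attained up to a constant on a smooth problem, so the horizon $\gamma^{-2}$ is optimal (Theorem \ref{thm:sharp}).

\item \textbf{Failure for general nonsmooth losses.}
On a piecewise linear problem that satisfies the assumptions of \cite{DXT}, AdamD and SGD converge to different minimizers with probability close to one, however small the stepsizes are (Theorem \ref{thm:fork}).
\end{itemize}

The positive results use a generalized coupling. One process is steered towards the other, and the steering is paid for by a change of measure. This idea comes from the ergodic theory of stochastic equations \cite{H,HMS,KS}; see also \cite{AC} for sampling algorithms. Here we steer SGD by slightly reweighting its training samples, which works for discrete noise. The counterexample relies on the known fact that small perturbations select among the solutions of a discontinuous differential equation \cite{BB,S}. A different gap between gradient flow and SGD on ReLU networks is studied in \cite{ZZD}.

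\paragraph{Organization}
Section 2 collects notation and probabilistic tools. Section 3 treats arbitrary preconditioners, and Section 4 treats slowly varying ones. Section 5 applies the results to AdamD and proves the two negative results. Section 6 concludes.

\section{Preliminaries}

\subsection{Notations}
Products $\odot$, quotients and powers of vectors are taken entrywise, and $\norm{\cdot}$ is the Euclidean norm. We write $t_+=\max\{t,0\}$, and $\E_k$ for the conditional expectation given the past $\F_k$. For $\Reg\subset\Rn$, the set $\Reg_r$ is its closed $r$-neighborhood. The oracle $G$ is Borel, and the samples take values in a standard Borel space. We set
\[
F(x,z):=G(x,z)+\sigma x,\qquad b(x):=\E F(x,z),\qquad \Sigma(x):=\mathrm{Cov}\,F(x,z).
\]
Along \eqref{AF}, let $F_k:=F(x_k,z_{k+1})$, $h_k:=\eta_k\sigma H_k$ and $e_k:=x_k-y_k$. We call $e_k$ the lag. Substituting these into \eqref{AF} gives
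\begin{equation}\label{eq:id}
y_{k+1}=y_k-\gamma_kF_k+\theta_ke_k,\qquad
e_{k+1}=(1-h_k)\odot\big((1-\theta_k)e_k+\gamma_kF_k\big).
\end{equation}

\subsection{Probability theory}
Two laws $P,Q$ have a \emph{maximal coupling}, under which the two variables differ with probability $\mathrm{TV}(P,Q)$. If $Q=pP$, then $\mathrm{TV}(P,Q)=\frac12\int|p-1|\,dP$ and $\KL(Q\|P)\le\int(p-1)^2dP$. We also use the following standard fact.

\begin{prop}\label{prop:pinsker}
Let $\{\hat z_k\}$ be adapted, and let $P_k$ be the law of $\hat z_{k+1}$ given $\F_k$. For any $K\le\infty$, an extension of the probability space carries independent samples $\tilde z_k\sim P$ such that
\[
\Pb\big(\tilde z_{k+1}\ne\hat z_{k+1}\text{ for some }k<K\big)^2\le\frac12\sum_{k<K}\E\,\KL(P_k\|P).
\]
\end{prop}
\begin{proof}
By the chain rule and the convexity of relative entropy, the sum bounds the relative entropy of the law of $(\hat z_{k+1})_{k<K}$ with respect to $P^{\otimes K}$. Apply Pinsker's inequality and take a maximal coupling.
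\end{proof}

\section{Shadowing with Arbitrary Preconditioners}

\subsection{Shadowing by SGD}
We begin with the assumptions on the stochastic gradients and on the method.

\begin{assumpt}\label{as:oracle}
There are a Borel set $\Reg\subset\Rn$ and constants $r,M,L,\lambda,\mu>0$ and $\delta\ge0$ such that, for all $x,x'\in\Reg_r$:
\begin{enumerate}
\item $\norm{F(x,z)}\le M$ for all $z$;
\item $\E\norm{F(x,z)-F(x',z)}\le L\norm{x-x'}+\delta$;
\item $\inner{b(x)-b(x'),x-x'}+\lambda\inner{x-x',\Sigma(x)(x-x')}\ge\mu\norm{x-x'}^2-\delta\norm{x-x'}$.
\end{enumerate}
\end{assumpt}

Let $T:=\inf\{k:x_k\notin\Reg\}$ be the exit time of \eqref{AF}.

\begin{assumpt}\label{as:method}
There is a constant $h\in(0,1]$ such that:
\begin{enumerate}
\item the entries of $h_k$ lie in $[h,2-h]$ for all $k<T$;
\item $0\le 1/\gamma_{k+1}-1/\gamma_k\le\mu/4$ for all $k$;
\item $x_0\in\Reg$ and $\norm{x_0-y_0}\le 2M\gamma_0/h$.
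\end{enumerate}
\end{assumpt}

We comment on these conditions. Assumption \ref{as:oracle}(2) allows the individual losses to have kinks. Assumption \ref{as:oracle}(3) asks for noise only where $g$ is not strongly convex, in the spirit of the correlated negative curvature condition of \cite{DKLH}. If $\Sigma\succeq s^2I$, it follows from (2) with $\mu=L$ and $\lambda=2L/s^2$. It can also hold for very degenerate noise. For example, take the losses $\ell_i(\inner{a_i,x})$ with $\ell_i''\ge-\kappa$, and add independent label noise $\pm s$ to $\ell_i'$. Then $\Sigma\succeq s^2\,\E[a_ia_i^\top]$, and (3) holds with $\lambda=\kappa/s^2$ and $\mu=\sigma$ in every dimension.

Assumption \ref{as:method}(1) is the stable range used in \cite{DXT}. Condition (2) admits constant stepsizes and the schedules
\begin{equation}\label{eq:sched}
\gamma_k=\gamma_0(1+\mu\gamma_0k/4)^{-p},\qquad 0<p\le1 .
\end{equation}
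Condition (3) holds for $m_0=-\sigma x_0$. It is natural because, by \eqref{eq:id}, the iterates are drawn geometrically fast towards $y_k$ in any case.

In this section, $C$ and the constants in $O(\cdot)$ depend only on $\sigma,h,r,M,L,\lambda,\mu$. We always assume $\gamma_0\le\bar\gamma$, where $\bar\gamma>0$ is small in terms of the same quantities. The first lemma is a quantitative form of \cite[Lemma 3.5]{DXT}.

\begin{lem}\label{lem:lag}
Suppose Assumptions \ref{as:oracle}(1) and \ref{as:method} hold. Then $\norm{e_k}\le2M\gamma_k/h$ for all $k\le T$.
\end{lem}
\begin{proof}
By \eqref{eq:id} and induction,
\[
\norm{e_{k+1}}\le(1-h)\Big(\frac{2M\gamma_k}{h}+M\gamma_k\Big)\le\Big(1-\frac h2\Big)\frac{2M\gamma_k}{h}.
\]
Moreover, $\gamma_{k+1}\ge(1-\mu\gamma_k/4)\gamma_k\ge(1-h/2)\gamma_k$.
\end{proof}

Our goal is to realize \eqref{AF} and \eqref{SGD} on one probability space, each with its own independent samples of law $P$, in such a way that
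\begin{equation}\label{eq:shadow}
\Pb\Big(\norm{x_k-\tilde x_k}\le C\,\Theta^{1/4}\sqrt{\gamma_k}\ \text{ for all integers }k\le\min\{K,T\}\Big)\ge1-C\sqrt\Theta .
\end{equation}
For small $\Theta$, this distance is smaller than $\sqrt{\gamma_k}$, the usual size of the fluctuations of SGD.

To this end we introduce a \emph{steered} run of SGD. Let $(z_k,\hat z_k)$ be adapted. Given $\F_k$, suppose that $z_{k+1}$ has law $P$ and that $\hat z_{k+1}$ has some law $P_k$. The samples $z_k$ drive \eqref{AF}. The samples $\hat z_k$ drive the recursion \eqref{SGD}, whose iterates we call $\hat x_k$. For a radius $r_0\le r/2$, set
\[
D_k:=\hat x_k-y_k,\qquad \tau:=\min\big\{T,\ \inf\{k:\norm{D_k}>r_0\}\big\}.
\]
We take $\hat z_{k+1}=z_{k+1}$ for $k\ge\tau$. For $k<\tau$, Lemma \ref{lem:lag} shows that $x_k,y_k,y_{k+1},\hat x_k\in\Reg_r$. By \eqref{eq:id},
\begin{equation}\label{eq:D}
D_0=0,\qquad D_{k+1}=D_k-\gamma_k\Delta_k,\qquad \Delta_k:=F(\hat x_k,\hat z_{k+1})-F(x_k,z_{k+1})+\sigma e_k .
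\end{equation}
The next proposition reduces \eqref{eq:shadow} to a drift inequality.

\begin{prop}\label{prop:drift}
Suppose Assumptions \ref{as:oracle}(1) and \ref{as:method} hold, and let $1\le K\le\infty$. Suppose that nonnegative adapted sequences $\{W_k\},\{a_k\}$ and constants $C_0,\Theta$ satisfy:
\begin{enumerate}
\item $\norm{D_k}^2\le2W_k+C_0\gamma_k^4$ for $k\le\tau$;
\item $\KL(P_k\|P)\le C_0\norm{D_k}^2$ and $\E_kW_{k+1}\le(1-\mu\gamma_k)W_k+\gamma_ka_k$ for $k<\tau$;
\item $\gamma_0^2+\E W_0/\gamma_0+\sum_{k<K}\big(\gamma_k^4+\E[a_k\mathbf 1_{k<\tau}]\big)\le C_0\Theta$.
\end{enumerate}
Then \eqref{eq:shadow} holds, with $C$ and $\bar\gamma$ depending also on $C_0$ and $r_0$.
\end{prop}
\begin{proof}
We may assume $\Theta\le1$, since otherwise \eqref{eq:shadow} is vacuous. Let $U_k:=W_k/\gamma_k$. By condition (2) and Assumption \ref{as:method}(2),
\[
\E_kU_{k+1}\le U_k-\tfrac{3\mu}{4}W_k+2a_k\qquad(k<\tau).
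\]
Summing this inequality, and then stopping it at the first time that $U_k\ge\sqrt\Theta$, we obtain
\[
\sum_{k<K}\E[W_k\mathbf 1_{k<\tau}]\le C\Theta,\qquad
\Pb\Big(U_k\ge\sqrt\Theta\text{ for some }k\le\min\{K,\tau\}\Big)\le C\sqrt\Theta .
\]
The first bound gives $\sum_{k<K}\E\,\KL(P_k\|P)\le C\Theta$. By Proposition \ref{prop:pinsker}, there is a true run $\{\tilde x_k\}$ of SGD that equals $\{\hat x_k\}$ up to time $K$, except with probability $C\sqrt\Theta$.

Condition (3) gives $\gamma_k\le\sqrt{\gamma_0\gamma_k}\le C\Theta^{1/4}\sqrt{\gamma_k}$. Outside the event in the second bound, condition (1) and Lemma \ref{lem:lag} therefore yield
\[
\norm{D_k}+\norm{e_k}\le C\Theta^{1/4}\sqrt{\gamma_k}\qquad\text{for }k\le\min\{K,\tau\}.
\]
The right-hand side is at most $r_0$ when $\bar\gamma$ is small. Hence $\min\{K,\tau\}=\min\{K,T\}$, and \eqref{eq:shadow} follows from $\hat x_k-x_k=D_k-e_k$.
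\end{proof}

We can now prove the main theorem.

\begin{theo}\label{thm:main}
Suppose Assumptions \ref{as:oracle} and \ref{as:method} hold and $\gamma_0\le\bar\gamma$. For every $1\le K\le\infty$, the methods \eqref{AF} and \eqref{SGD} can be realized on one probability space so that \eqref{eq:shadow} holds with
\[
\Theta=\sum_{k<K}(\gamma_k+\delta)^2 .
\]
The constants $C$ and $\bar\gamma$ depend only on $\sigma,h,r,M,L,\lambda,\mu$.
\end{theo}
\begin{proof}
Take $r_0=\min\{r/2,1/(2\lambda M)\}$. For $k<\tau$, reweight the samples by
\[
p_k(z):=1+\lambda\inner{F(\hat x_k,z)-b(\hat x_k),D_k},\qquad P_k:=p_kP .
\]
The function $p_k$ has mean one, and $|p_k-1|\le2\lambda M\norm{D_k}\le1$. Thus $P_k$ is a probability measure. Draw $(z_{k+1},\hat z_{k+1})$ from the maximal coupling of $P$ and $P_k$. Then
\begin{equation}\label{eq:tilt}
\begin{gathered}
\E_kF(\hat x_k,\hat z_{k+1})=b(\hat x_k)+\lambda\Sigma(\hat x_k)D_k,\\
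\Pb(\hat z_{k+1}\ne z_{k+1}\mid\F_k)\le\lambda M\norm{D_k},\qquad
\KL(P_k\|P)\le\lambda^2M^2\norm{D_k}^2 .
\end{gathered}
\end{equation}

We first estimate the mean of $\Delta_k$ in \eqref{eq:D}. It equals
\[
\E_k\Delta_k=\big[b(\hat x_k)-b(y_k)+\lambda\Sigma(\hat x_k)D_k\big]+\big[b(y_k)-b(x_k)+\sigma e_k\big].
\]
Apply Assumption \ref{as:oracle}(3) to the first bracket. Apply Assumption \ref{as:oracle}(2) and Lemma \ref{lem:lag} to the second. This gives
\[
\inner{D_k,\E_k\Delta_k}\ge\mu\norm{D_k}^2-C(\gamma_k+\delta)\norm{D_k}.
\]
Next we estimate the size of $\Delta_k$. We have $\norm{\Delta_k}\le3M$, and by \eqref{eq:tilt},
\[
\E_k\norm{\Delta_k}\le2\lambda M^2\norm{D_k}+L\norm{D_k-e_k}+\delta+\sigma\norm{e_k}.
\]
Hence $\E_k\norm{\Delta_k}^2\le C(\norm{D_k}+\gamma_k+\delta)$. Expanding the square in \eqref{eq:D} and using Young's inequality, we obtain
\begin{align*}
\E_k\norm{D_{k+1}}^2&\le(1-2\mu\gamma_k)\norm{D_k}^2+C\gamma_k(\gamma_k+\delta)\norm{D_k}+C\gamma_k^2(\gamma_k+\delta)\\
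&\le(1-\mu\gamma_k)\norm{D_k}^2+C\gamma_k(\gamma_k+\delta)^2 .
\end{align*}
Proposition \ref{prop:drift} applies with $W_k=\norm{D_k}^2$ and $a_k=C(\gamma_k+\delta)^2$.
\end{proof}

Theorem \ref{thm:main} transfers guarantees from SGD to the whole framework. If $\Phi$ is any $1$-Lipschitz function, such as a normalized test loss, then for finite $K$ and every $a$,
\[
\Pb\big(T\ge K,\ \Phi(x_K)>a+C\sqrt{\gamma_K}\big)\le\Pb\big(\Phi(\tilde x_K)>a\big)+C\sqrt\Theta .
\]
For infinite runs, call a Borel set of sequences in $\Rn$ an \emph{asymptotic property} if it is invariant under adding a sequence that tends to zero. Examples are convergence to a single point, convergence to a given Borel set of minimizers, and nonconvergence to strict saddle points.

\begin{coro}\label{cor:transfer}
In the setting of Theorem \ref{thm:main}, suppose that $\delta=0$, that $\Theta=\sum_k\gamma_k^2<\infty$, and that $T=\infty$ almost surely. Let $\mathcal A$ be an asymptotic property.
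\begin{enumerate}
\item We have $|\Pb(\{x_k\}\in\mathcal A)-\Pb(\{\tilde x_k\}\in\mathcal A)|\le C\sqrt\Theta$. In particular, the laws of $\lim x_k$ and $\lim\tilde x_k$ are within $C\sqrt\Theta$ in total variation, where nonconvergence counts as one additional value.
\item If SGD has the property $\mathcal A$ almost surely whenever it is restarted, at any time and from any point of $\Reg_r$, then $\{x_k\}\in\mathcal A$ almost surely.
\end{enumerate}
\end{coro}
\begin{proof}
On the event in \eqref{eq:shadow} we have $x_k-\tilde x_k\to0$, which proves (1). For (2), condition on $\F_{k_0}$. By Lemma \ref{lem:lag}, Assumption \ref{as:method} holds for the run that starts at time $k_0$. Part (1) then gives $\Pb(\{x_k\}\notin\mathcal A)\le C(\sum_{k\ge k_0}\gamma_k^2)^{1/2}$. Let $k_0\to\infty$.
\end{proof}

\subsection{Comments on the exit time and on ReLU networks}
If $\norm{G}\le M_0$ everywhere, as in \cite[Section 5]{DXT}, then $\norm{y_k}\le\max\{\norm{y_0},M_0/\sigma\}$ for all $k$. By Lemma \ref{lem:lag}, a ball with a slightly larger radius can serve as $\Reg$, and then $T=\infty$.

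Next we verify Assumption \ref{as:oracle} for empirical risks, whose gradients are discontinuous. Consider a feedforward ReLU network of any depth, with parameter $x$ and pre-activations $q_j(x,w)$ at the data point $w$. Suppose that the data lie in a compact set, and that the loss is a $C^2$ function of the output and the label. Draw $N\ge2$ independent training points. Let $G$ be the backpropagated gradient on a uniformly sampled minibatch, plus an independent vector that is uniform on $[-s,s]^n$, where $s>0$ is fixed.

\begin{prop}\label{prop:relu}
Let $\Reg$ be bounded, and suppose that the data distribution satisfies
\begin{equation}\label{eq:anti}
\Pb\big(\min\nolimits_j|q_j(x,w)|\le t\big)\le\kappa t\qquad\text{for all }x\in\Reg_r,\ t>0 .
\end{equation}
With probability at least $1-1/N$ over the training set, Assumption \ref{as:oracle} holds with $\delta=C'\log N/N$. Neither $C'$ nor the other constants depend on $N$.
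\end{prop}
\begin{proof}
Part (1) follows from boundedness. Part (3) follows from part (2), because $\Sigma\succeq(s^2/3)I$. It remains to prove (2), and by the triangle inequality it suffices to treat minibatches of size one.

The sets $A_{x,t}=\{w:\min_j|q_j(x,w)|\le t\}$ form a semialgebraic family, so they have finite VC dimension \cite{GJ}. We use the relative deviation inequality \cite[Theorem 5.1]{BBL}. For a class of finite VC dimension, it implies that with probability at least $1-1/N$, every set of the class has empirical measure at most twice its probability plus $O(\log N/N)$. By \eqref{eq:anti}, each $A_{x,t}$ with $x\in\Reg_r$ then has empirical measure at most $2\kappa t+O(\log N/N)$.

The pre-activations are $L'$-Lipschitz in $x$ on $\Reg_r$, for some $L'$. Put $t=L'\norm{x-x'}$. If $w\notin A_{x,t}$, all pre-activations have the same nonzero signs at $x$ and $x'$. The two gradients then come from one $C^2$ function and differ by $O(\norm{x-x'})$. If $w\in A_{x,t}$, they differ by $O(1)$. Averaging over the training set proves (2).
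\end{proof}

Condition \eqref{eq:anti} holds, for example, for one hidden layer, inputs with a bounded density, and hidden weight vectors bounded away from zero. With a constant stepsize, Theorem \ref{thm:main} then covers $o(\min\{\gamma^{-2},N^2/\log^2N\})$ steps, which may be many passes over the data.

\section{Shadowing with Slowly Varying Preconditioners}

For a constant stepsize, Theorem \ref{thm:main} stops just short of $\gamma^{-2}$ steps, where the implicit regularization of SGD takes effect. In this section we pass that time scale. The reason is that the lag, although of size $\gamma$, averages out when the preconditioner has a long memory.

\begin{assumpt}\label{as:slow}
The set $\Reg$ is convex, and there are constants $r,s,M,L>0$ such that:
\begin{enumerate}
\item $z=(i,\zeta)$ and $G(x,z)=G_0(x,i)+\zeta$, where $\zeta$ is uniform on $[-s,s]^n$ and independent of $i$;
\item on $\Reg_r$, we have $\norm F\le M$ and $\E\norm{F(x,z)-F(x',z)}^2\le L^2\norm{x-x'}^2$; moreover $b=\nabla g$, the Hessian $\nabla^2g$ is $L$-Lipschitz, and $0\le g\le M$ after adding a constant;
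\item $\norm{h_k-h_{k-1}}_\infty\le\omega_k$ for $k<T$, where the $\omega_k$ are deterministic and $h_{-1}\in[h,2-h]^n$ is fixed.
\end{enumerate}
\end{assumpt}

In this section, constants depend only on $\sigma,h,r,s,M,L$, and we use Assumption \ref{as:method} with $\mu=L$. Let $A(y):=\nabla^2g(y)-\sigma I$ and $q_k:=\gamma_k+\omega_k+\norm{b(y_k)}$. Following the corrector method of stochastic approximation \cite{BMP}, we define
\[
c_k:=\gamma_kA(y_k)\,(e_k/h_{k-1})\qquad(k\le T).
\]
This vector is $\F_k$-measurable, and $c_k=O(\gamma_k^2)$ by Lemma \ref{lem:lag}.

\begin{lem}\label{lem:corr}
Suppose Assumptions \ref{as:method} and \ref{as:slow} hold. Then for $k<T$,
\[
\E_kc_{k+1}=c_k-\gamma_kA(y_k)e_k+O(\gamma_k^2q_k).
\]
Moreover,
\[
\sum_{k<K}\gamma_k^2\,\E\big[\norm{b(y_k)}^2\mathbf 1_{k<T}\big]\le C\Big(\gamma_0+\sum_{k<K}\gamma_k^3\Big).
\]
\end{lem}
\begin{proof}
By \eqref{eq:id}, Lemma \ref{lem:lag} and Assumption \ref{as:slow}(3),
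\[
e_{k+1}/h_k=(1/h_{k-1}-1)\odot(e_k+\gamma_kF_k)+O\big(\gamma_k(\gamma_k+\omega_k)\big).
\]
We also have $\gamma_{k+1}A(y_{k+1})=\gamma_kA(y_k)+O(\gamma_k^2)$ and $\E_kF_k=b(y_k)+O(\gamma_k)$. Multiplying and taking conditional expectations proves the first claim.

Since $b$ is $L$-Lipschitz, \eqref{eq:id} gives
\[
\E_kg(y_{k+1})\le g(y_k)-\gamma_k\norm{b(y_k)}^2+C\gamma_k^2 .
\]
Multiply by $\gamma_k$, use $\gamma_{k+1}g(y_{k+1})\le\gamma_kg(y_{k+1})$, and sum over $k<\min\{K,T\}$. This proves the second claim.
\end{proof}

\begin{theo}\label{thm:slow}
Suppose Assumption \ref{as:slow} holds, Assumption \ref{as:method} holds with $\mu=L$, and $\gamma_0\le\bar\gamma$. For every $1\le K\le\infty$, the methods \eqref{AF} and \eqref{SGD} can be realized on one probability space so that \eqref{eq:shadow} holds with
\[
\Theta=\gamma_0+\sum_{k<K}\big(\gamma_k^3+\gamma_k^2\omega_k^2\big).
\]
If this quantity is finite for $K=\infty$ and $T=\infty$ almost surely, then both conclusions of Corollary \ref{cor:transfer} hold with this $\Theta$.
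\end{theo}
\begin{proof}
Replacing one sample by another moves SGD by a distance of order $\gamma_k$, which is too coarse here. We therefore steer by deforming $\zeta$. Take $r_0=\min\{r/2,s/(18L)\}$. For $k<\tau$, put $u=3LD_k$, write $z_{k+1}=(i,\zeta)$, and set
\[
\hat z_{k+1}:=(i,\hat\zeta),\qquad \hat\zeta:=\zeta+\tfrac32u\odot(1-\zeta^2/s^2).
\]
Then $\E_k\hat\zeta=u$ and $\|\hat\zeta-\zeta\|\le\frac32\norm u$. In each coordinate, the map $\zeta_j\mapsto\hat\zeta_j$ is a bijection of $[-s,s]$ with derivative $1-3u_j\zeta_j/s^2\in[\frac12,\frac32]$. Since $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$,
\[
\KL(P_k\|P)=-\sum_j\E_k\log(1-3u_j\zeta_j/s^2)\le3\norm u^2/s^2\le C\norm{D_k}^2 .
\]

By Taylor's formula, $b(x_k)-b(y_k)-\sigma e_k=A(y_k)e_k+O(\gamma_k^2)$. Thus \eqref{eq:D} gives
\[
\E_kD_{k+1}=D_k-\gamma_k\big(b(\hat x_k)-b(y_k)+3LD_k\big)+\gamma_kA(y_k)e_k+O(\gamma_k^3).
\]
Let $\bar D_k:=D_k+c_k$ and $W_k:=\|\bar D_k\|^2$. By Lemma \ref{lem:corr}, the terms $\gamma_kA(y_k)e_k$ cancel:
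\[
\E_k\bar D_{k+1}-\bar D_k=-\gamma_k\big(b(\hat x_k)-b(y_k)+3LD_k\big)+O(\gamma_k^2q_k).
\]
Using $\norm{b(\hat x_k)-b(y_k)}\le L\norm{D_k}$ and $c_k=O(\gamma_k^2)$, we get
\[
\inner{\bar D_k,\E_k\bar D_{k+1}-\bar D_k}\le-2L\gamma_kW_k+C\gamma_k^2q_k\sqrt{W_k}.
\]
Assumption \ref{as:slow}(2) gives $\E_k\norm{\Delta_k}^2\le C(\norm{D_k}^2+\gamma_k^2)$. Hence $\E_k\|\bar D_{k+1}-\bar D_k\|^2\le C\gamma_k^2(W_k+\gamma_k^2)$. Combining these estimates with Young's inequality yields
\[
\E_kW_{k+1}\le(1-L\gamma_k)W_k+\gamma_ka_k,\qquad
a_k:=C\big(\gamma_k^3+\gamma_k^2\omega_k^2+\gamma_k^2\norm{b(y_k)}^2\big).
\]
Since $W_0=O(\gamma_0^4)$, the second claim of Lemma \ref{lem:corr} verifies condition (3) of Proposition \ref{prop:drift}. This proves \eqref{eq:shadow}. The proof of Corollary \ref{cor:transfer} applies unchanged, because the value of $\Theta$ for the run restarted at $k_0$ tends to zero as $k_0\to\infty$.
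\end{proof}

\section{Application: Adam with Decoupled Weight Decay}

The method AdamD of \cite{DXT} is \eqref{AF} with $\eta_k=\eta$ and
\[
v_{k+1}=(1-\beta_k)v_k+\beta_k\,G(x_k,z_{k+1})^2,\qquad H_k=(\sqrt{v_{k+1}}+\varepsilon)^{-1},
\]
where $\beta_k\in(0,1)$. Throughout this section we take $v_0=0$, $m_0=-\sigma x_0$ and $0<\eta\sigma\le\varepsilon$. The last condition lies within the range $\eta\sigma<2\varepsilon$ of \cite[Assumption 3.3]{DXT}.

\subsection{Guarantees for AdamD}
Suppose that $\norm{G}_\infty\le M_0$ on $\Reg$. For $k<T$, the entries of $h_k$ then lie in $[\eta\sigma/(M_0+\varepsilon),1]$. Moreover, $|\sqrt{v_{k+1}}-\sqrt{v_k}|\le M_0\sqrt{\beta_k}$ entrywise, so we may take $\omega_k=M_0\sqrt{\beta_k}/\varepsilon$. Table \ref{tab} lists the resulting guarantees.

\begin{table}[htbp]
\centering
\small
\caption{Regimes in which the failure probability in \eqref{eq:shadow} tends to zero for AdamD as $\gamma_0\to0$. In the last column the failure probability is $O(\sqrt{\gamma_0})$.}
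\label{tab}
\begin{tabular}{l|cc}
\hline
Setting & Constant $\gamma$ & $K=\infty$, schedule \eqref{eq:sched}\\ \hline
Assumption \ref{as:oracle} with $\delta=0$, any $\beta_k$ & $K=o(\gamma^{-2})$ & $p>1/2$\\
Proposition \ref{prop:relu}, any $\beta_k$ & $K=o(\min\{\gamma^{-2},N^2/\log^2N\})$ & not covered\\
Assumption \ref{as:slow}(1)--(2), $\beta_k=O(\gamma_k)$ & $K=o(\gamma^{-3})$ & $p>1/3$\\ \hline
\end{tabular}
\end{table}

In the last row, any implicit bias that SGD displays within $O(\gamma^{-2})$ steps is also a bias of AdamD. The next two subsections show that some restriction on the memory and some restriction on the kinks are both necessary.

\subsection{Sharpness for a fixed memory}
When $\beta$ is fixed, the preconditioner is correlated with the most recent samples. The lag then has a nonzero mean, which acts as an additional drift.

\begin{theo}\label{thm:sharp}
Fix $\sigma,\eta,\varepsilon$ and $\beta_k=\beta\in(0,1)$. There are a smooth one-dimensional problem satisfying Assumption \ref{as:oracle} with $\delta=0$ and $T=\infty$, and constants $a,\rho_0>0$, with the following property. Let $\rho\in(0,\rho_0]$, let $\gamma_k=\gamma$ be sufficiently small in terms of $\rho$, and let $K=\lfloor\rho/\gamma^2\rfloor$. Then every joint realization of AdamD and SGD satisfies
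\[
\Pb\big(|x_K-\tilde x_K|\ge a\rho\big)\ge a\sqrt\rho .
\]
\end{theo}
\begin{proof}
Choose a smooth $f$ with bounded derivatives of orders one to three that equals $-\sigma x^2/2$ on $I=[-4/\sigma,-2/\sigma]$. Let $G=f'(x)+\zeta$, with $\zeta$ uniform on $[-1,1]$, and let $x_0=-3/\sigma$. The assumptions hold on a large interval, as explained in Section 3.2.

On $I$ we have $F=\zeta$. Until it leaves $I$, SGD is therefore the random walk $w_k:=x_0-\gamma\sum_{j\le k}\zeta_j$. Until AdamD leaves $I$, it agrees with the auxiliary process given by \eqref{eq:id} with $F_k=\zeta_{k+1}$ and
\[
v_{k+1}=(1-\beta)v_k+\beta\big(\chi(x_k)+\zeta_{k+1}\big)^2,
\]
where $\chi(x)$ is $-\sigma x$ clipped to $[2,4]$. We study this auxiliary process. It satisfies $\beta\le v_{k+1}\le25$ and $h\le h_k\le1$, where $h=\eta\sigma/(5+\varepsilon)$. Consequently $|e_k|\le\gamma/h$ and $x_{k+1}-x_k=O(\gamma)$.

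Fix an integer $m$. Unrolling \eqref{eq:id} gives
\[
\frac{e_{k+m}}{\gamma}=\sum_{j=1}^m\zeta_{k+j}\prod_{l=j}^m(1-h_{k+l-1})+O\big((1-h)^m\big)+O_m(\gamma).
\]
In the products we may replace every $\chi(x_{k+l})$ by $\chi(x_k)$, at the cost of another error $O_m(\gamma)$. Because $\chi+\zeta\ge1$, each factor is then a nonnegative, nondecreasing function of each of $\zeta_{k+1},\dots,\zeta_{k+m}$. These variables are independent and centered, so every summand has a nonnegative conditional mean given $\F_k$. For $j=m$, the single factor has derivative at least $c:=\eta\sigma\beta/(5(5+\varepsilon)^2)$ in $\zeta_{k+m}$. That summand therefore has conditional mean at least $c/3$. Taking $m$ large and then $\gamma$ small, we obtain
\[
\E_ke_{k+m}\ge c\gamma/4\qquad\text{for all }k .
\]

The variables $e_{k+m}-\E_ke_{k+m}$ are $O(\gamma)$ and are uncorrelated at lags of $m$ or more. Their sum over $k<K$, multiplied by $\sigma\gamma$, is thus $O(\gamma)$ in $L^2$. Now $y_K-w_K=\sigma\gamma\sum_{k<K}e_k$. With $a_0:=\sigma c/16$, it follows that $x_K\ge w_K+3a_0\rho$ with probability tending to one as $\gamma\to0$.

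We also have $|x_k-w_k|\le C\rho+O(\gamma)$ for $k\le K$. For small $\rho$, Kolmogorov's inequality shows that each process leaves $I$ by time $K$ with probability at most $C\rho$. Finally, $w_K-x_0$ converges in law to $\mathcal N(0,\rho/3)$. For the true methods and small $\gamma$, we conclude that
\[
\Pb(x_K\ge x_0+2a_0\rho)\ge\tfrac12+c'\sqrt\rho-C\rho,\qquad
\Pb(\tilde x_K\ge x_0+a_0\rho)\le\tfrac12+C\rho ,
\]
where $c'>0$ does not depend on $\rho$. Subtracting proves the theorem for suitable $a$ and $\rho_0$.
\end{proof}

\subsection{Failure at a fork}
We now show that for general nonsmooth losses, no smallness condition on the stepsizes makes AdamD behave like SGD. Write $x=(t,u)\in\mathbb R^2$. Given an integer $N$ and a large $V$, set $B_i=6000\,i$, $V_0=16B_N$ and $\alpha=600/V$. For $1\le i\le N$, define
\begin{equation}\label{eq:fork}
\begin{aligned}
f_i(t,u):={}&V(-t)_++V_0|t_+-1|+B_i(|u|-t_+)_+\\
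&-10\min\{|u|,t_+\}+20\min\{|u|,\alpha t_+\}.
\end{aligned}
\end{equation}
Let $f=\frac1N\sum_if_i$. Each $f_i$ is piecewise linear, so it is computed by a ReLU network from the two trainable parameters. The valley $\{u=0,\ t<0\}$ splits at the origin into three valleys, namely $u=0$ and $u=\pm t$.

At each step we draw $i$ uniformly. The stochastic gradient is the gradient of any linear piece of $f_i$ that is active at the current point, plus an adapted perturbation whose entries lie in $[-1,1]$. The perturbation may be zero, or nondegenerate noise, or the gradient of a small smooth change of the loss.

\begin{theo}\label{thm:fork}
Fix $\sigma,\varepsilon\in(0,1]$, $\eta\le\varepsilon/\sigma$, $\beta_k=\beta\in(0,1)$ and $N\ge1$. For every sufficiently large $V$ there is $\bar\gamma>0$ with the following property. Suppose that
\[
\gamma_0\le\bar\gamma,\qquad\gamma_k\to0,\qquad0\le1/\gamma_{k+1}-1/\gamma_k\le1 ,
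\]
and that the initial point satisfies $-1<t_0<-1/2$ and $|u_0|<1/V$. Then:
\begin{enumerate}
\item with probability at least $1-4/N$, SGD converges to one of the points $(1,\pm1)$, which are the global minimizers of $g$;
\item AdamD always converges to $(1,0)$, which is a strict local minimizer with $g(1,0)\ge\min g+9$.
\end{enumerate}
\end{theo}
\begin{proof}
We choose $V$ large and then $\bar\gamma$ small. The schedule satisfies $\sum_k\gamma_k=\infty$, and $\gamma_k\ge\gamma_0/2$ for $k\le1/\gamma_0$.

\emph{Step 1: the landscape.}
For fixed $u$, the function $g$ decreases in $t$ for $t<1$ and increases for $t>1$. On the line $t=1$, it increases in $|u|$ on $[0,\alpha]$, decreases on $[\alpha,1]$, and increases afterwards. Moreover, $g(1,0)-g(1,\pm1)=10-20\alpha-\sigma/2\ge9$. This proves the claims about the minimizers.

Call $-F$ the force. On $[-2,2]^2$, the perturbation and the weight decay together contribute at most $3$ to each of its entries. The force in $t$ is within $3$ of $V$ for $t<0$. It lies in $[V_0/2,2V_0]$ for $0<t<1$, and in $[-2V_0,-V_0/2]$ for $t>1$. Up to an error of $3$, the force in $u$ is:
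\begin{itemize}
\item $B_i$ towards $u=0$ on the \emph{outer} pieces $|u|\ge t_+$;
\item $10$ away from $u=0$ on the \emph{side} pieces $\alpha t\le|u|\le t$;
\item $10$ towards $u=0$ on the \emph{central} pieces $|u|\le\alpha t$.
\end{itemize}

We will use an elementary fact. Suppose a sequence has increments $O(\gamma_k)$ and moves towards a given point by at least $\gamma_k$ whenever its distance from that point exceeds $o(1)$. Then it converges to that point. For either method, let $k^*$ be the first index with $t_{k}\ge0$.

\emph{Step 2: SGD.}
The forces keep the iterates in $[-2,2]^2$, and $k^*\le1/(2\gamma_0)$. Before $k^*$, the increments of $t_k$ lie between $(V-3)\gamma_0/2$ and $(V+3)\gamma_0$. Hence at most four indices $k\le k^*$ satisfy $t_k\ge-(V+3)\gamma_0$, and they include $k^*-1$ and $k^*$.

Call such an index \emph{bad} if an outer piece is used at that step and $|u_{k+1}|\le1200\gamma_0$. This requires $\big|B_i-|u_k|/\gamma_k\big|\le2403$, which holds for at most one $i$. The probability that some index is bad is therefore at most $4/N$. Assume that none is.

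Then $|u_{k^*}|>1200\gamma_0>\alpha t_{k^*}$, so step $k^*$ uses an outer or a side piece. In both cases $|u_{k^*+1}|>1200\gamma_0$. Also $V_0\gamma_0/4\le t_{k^*+1}\le2V\gamma_0$, so $|u_{k^*+1}|>\alpha t_{k^*+1}$. From then on $t_k\ge V_0\gamma_0/4=4B_N\gamma_0$, and $t_k\to1$.

We claim that $|u_k|>\alpha t_k$ persists. On a side piece, $|u|$ grows by at least $7\gamma_k$, while $\alpha t$ grows by at most $2\alpha V_0\gamma_k<7\gamma_k$. On an outer piece, $|u_{k+1}|\ge t_k-2B_N\gamma_0\ge t_k/2$, while $\alpha t_{k+1}\le9\alpha t_k<t_k/2$. This proves the claim. Thus no central piece is used after $k^*$, and $|u_k|\to1$. As the increments vanish, the sign of $u_k$ is eventually constant. This proves (1).

\emph{Step 3: AdamD before the fork.}
Write $y_k=(t_k',u_k')$. The two entries of $h_k$ are at most $1$, and are at least
\[
h_t:=\frac{\eta\sigma}{2V}\qquad\text{and}\qquad h_u:=\frac{\eta\sigma}{2B_N},
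\]
respectively. Lemma \ref{lem:lag}, applied to each coordinate, gives $|t_k-t'_k|=O_V(\gamma_k)$ and $|u_k-u_k'|\le W\gamma_k$. Here $W:=2(B_N+3)/h_u$ does not depend on $V$. For small $\bar\gamma$ we have $\norm{\theta_ke_k}_\infty\le\gamma_k$. By \eqref{eq:id}, $(y_{k+1}-y_k)/\gamma_k$ is therefore the force at $x_k$ described in Step 1, with the error $3$ replaced by $4$. In particular, the iterates stay in $[-2,2]^2$, $t_k\to1$, and $|u'_{k+1}-u'_k|\le W\gamma_0$.

The bounds on the force in $t$ give $k^*\le1/(2\gamma_0)$ and $\sum_{k<k^*}\gamma_k\ge1/(3V)$. Whenever $|u'_k|>W\gamma_0$, the numbers $u_k$ and $u_k'$ have the same sign. For $k<k^*$, $|u_k'|$ then decreases by at least $6\gamma_k$. Since $|u_0|<1/V$, we obtain
\begin{equation}\label{eq:u}
|u'_{k^*}|\le2W\gamma_0 .
\end{equation}

Let $\ell_k:=t_k'-t_k$. By \eqref{eq:id}, $\ell_k\ge0$ until $t_k$ first reaches $1$. After a number of steps that depends only on $\beta$, and until $k^*$, the first entry of $v_{k+1}$ is at least $V^2/4$. The first entry of $h_k$ is then at most $4h_t$. With $\theta_0\le h_t\le1/100$, \eqref{eq:id} gives
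\[
\ell_{k+1}\ge(1-5h_t)\ell_k+V\gamma_0/3 .
\]
Since $k^*\to\infty$ as $\gamma_0\to0$, it follows that
\begin{equation}\label{eq:ell}
\ell_{k^*}\ge\frac{V\gamma_0}{20h_t}.
\end{equation}

\emph{Step 4: AdamD after the fork.}
The lag \eqref{eq:ell} carries the iterate into the central valley. Let $J:=\lfloor1/h_t\rfloor$, and take $V$ so large that $J>3W$. Until $t_k$ reaches $1$, both $t_k$ and $t_k'$ are nondecreasing, and for $k\ge k^*$,
\[
t_{k+1}\ge t_k+h_t(t'_{k^*}-t_k).
\]
Hence $t_{k^*+J}\ge(1-(1-h_t)^J)\ell_{k^*}\ge Jh_t\ell_{k^*}/2\ge JV\gamma_0/40$. After reaching $1$, the sequence $t_k$ stays within $O_V(\gamma_0)$ of it. Therefore
\[
\alpha t_k\ge15J\gamma_0\qquad\text{for all }k\ge k^*+J .
\]

On the other hand, whenever $|u_k'|>W\gamma_0$, one step increases $|u'_k|$ by at most $14\gamma_0$. By \eqref{eq:u},
\[
|u'_{k^*+J}|\le Y:=(2W+14J)\gamma_0 .
\]
Suppose $k\ge k^*+J$ and $|u_k'|\le Y$. Then $|u_k|\le Y+W\gamma_0<15J\gamma_0\le\alpha t_k$, so only central pieces are active. Thus $u'_k$ moves towards $0$ by at least $6\gamma_k$ whenever $|u_k'|>W\gamma_k$, and $|u'_{k+1}|\le Y$ in every case. By induction this holds for all $k\ge k^*+J$, and so $u_k'\to0$. Hence $x_k\to(1,0)$, which proves (2).
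\end{proof}

With a centered perturbation and $\gamma_k=1/(k+k_0)$, this example satisfies the assumptions of the convergence theorem \cite[Theorem 3.8]{DXT}, and $\sum_k\gamma_k^2$ is arbitrarily small. Both methods are perturbed solutions of the same differential inclusion, yet they follow different branches of it. Thus the term $\delta$ in Theorem \ref{thm:main} cannot be removed.

\section{Conclusion}

We have turned the statement that decoupled weight decay makes Adam approximate SGD into a statement about the trained model. If the stochastic gradients are Lipschitz in mean and sufficiently noisy, then SGD shadows every stable method in \eqref{AF} as long as $\sum_k\gamma_k^2$ is small, and this bound is sharp. For smooth losses with injected noise, a long second-moment memory extends the agreement beyond the time scale of implicit regularization. For general piecewise linear losses, the two methods can select different minimizers at arbitrarily small stepsizes.

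These results have limits. They concern small values of $\theta_k/\sigma$ and stable preconditioners, which is the regime of the theory in \cite{DXT} rather than that of its experiments. They say nothing about AdamW. The logarithmic schedule of \cite{DXT} is covered only over finite windows. The fork \eqref{eq:fork} is a constructed example, and we do not know how often such forks are met in practice. We also do not know whether the horizons $\gamma^{-3}$ and $N^2/\log^2N$ are optimal.

\begin{thebibliography}{99}
\small
\bibitem{AC} J.~M. Altschuler and S.~Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.
\bibitem{AH} S.~An and X.~Huo. A Polyak--Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning. arXiv:2606.17364, 2026.
\bibitem{BB} R.~Bafico and P.~Baldi. Small random perturbations of Peano phenomena. \emph{Stochastics}, 6:279--292, 1982.
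\bibitem{BHS} M.~Bena\"im, J.~Hofbauer, and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 44:328--348, 2005.
\bibitem{BMP} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{BGVV} G.~Blanc, N.~Gupta, G.~Valiant, and P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. In \emph{COLT}, 2020.
\bibitem{BP} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188:19--51, 2021.
\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375, 2005.
\bibitem{DKLH} H.~Daneshmand, J.~Kohler, A.~Lucchi, and T.~Hofmann. Escaping saddles with stochastic gradients. In \emph{ICML}, 2018.
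\bibitem{DDKL} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20:119--154, 2020.
\bibitem{DXT} K.~Ding, N.~Xiao, and K.-C. Toh. Adam-family methods with decoupled weight decay in deep learning. arXiv:2310.08858, 2023.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18:131--148, 1995.
\bibitem{H} M.~Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. \emph{Probab. Theory Related Fields}, 124:345--380, 2002.
\bibitem{HMS} M.~Hairer, J.~C. Mattingly, and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, 149:223--259, 2011.
\bibitem{KB} D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.
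\bibitem{KS} A.~Kulik and M.~Scheutzow. Well-posedness, stability and sensitivities for stochastic delay equations: A generalized coupling approach. \emph{Ann. Probab.}, 48:3041--3076, 2020.
\bibitem{LTE} Q.~Li, C.~Tai, and W.~E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. \emph{J. Mach. Learn. Res.}, 20(40), 2019.
\bibitem{LWL} X.~Li, H.~Wen, and K.~Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. In \emph{NeurIPS}, 2025.
\bibitem{LWA} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{ICLR}, 2022.
\bibitem{LH} I.~Loshchilov and F.~Hutter. Decoupled weight decay regularization. In \emph{ICLR}, 2019.
\bibitem{S} D.~J.~W. Simpson. On resolving singularities of piecewise-smooth discontinuous vector fields via small perturbations. \emph{Discrete Contin. Dyn. Syst.}, 34:3803--3830, 2014.
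\bibitem{WMWLL} R.~Wang, S.~Malladi, T.~Wang, K.~Lyu, and Z.~Li. The marginal value of momentum for small learning rate SGD. In \emph{ICLR}, 2024.
\bibitem{XL} S.~Xie and Z.~Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454, 2024.
\bibitem{YYS} K.~Yuan, B.~Ying, and A.~H. Sayed. On the influence of momentum acceleration on online learning. \emph{J. Mach. Learn. Res.}, 17(192), 2016.
\bibitem{ZWLL} K.~Zhang, H.~Wen, X.~Li, and K.~Lyu. Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236, 2026.
\bibitem{ZZD} R.~Zhao, M.~Zhang,
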